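# An Amortized Analysis of Long-Step Path-Following Algorithms for Semidefinite Programming and Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro [*SIAM J. Optim.*, 7 (1997), pp. 663–678] proved an $\mathcal O(n^{3/2}L)$ iteration bound for the feasible long-step path-following method for semidefinite programming (SDP) with two directions of the Kojima–Shindoh–Hara family. Here $n$ is the order of the matrices and $L$ is logarithmic in the required gap reduction. We treat every direction of the family, and first obtain $\mathcal O(nL)$ for arbitrary fixed parameters.

The main result replaces $nL$ by $L+\Lambda$, where $\Lambda\le\min\{nL,\,dL+\Lambda_\infty\}$, $d$ is the nullity of $X^*+S^*$ at a solution, and $\Lambda_\infty$ does not depend on the accuracy. An off-center start in the neighborhood adds $\mathcal O(n)$ iterations. This result, which also covers monotone semidefinite complementarity problems, requires a cap on the step-size that is independent of $n$. The cap can be taken to be one, leaving Monteiro's method unchanged, when the centrality parameter is at least $0.95$ and the neighborhood parameter is at most $0.05$. With the cap and strict complementarity, the neighborhood shortens only finitely many steps, and the iterates converge to the analytic center of the solution set. Examples show that the dependence on $d$ is optimal and that the finiteness statement can fail without the cap.

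**Key words.** semidefinite programming, interior-point methods, long-step methods, strict complementarity, iteration complexity

**AMS subject classifications.** 65K05, 90C22, 90C33, 90C51

## 1. Introduction

The subject of this paper is the long-step path-following method, introduced for linear programming (LP) by Kojima, Mizuno, and Yoshise [6]. It computes a Newton direction with a fixed centrality parameter $\sigma$ and moves as far as a wide neighborhood of the central path allows.

Kojima, Shindoh, and Hara [9] proposed a family of Newton directions, the *KSH family*, for the monotone semidefinite linear complementarity problem (SDLCP). It contains the direction of Helmberg et al. [3], its dual counterpart, and the Nesterov–Todd (NT) direction; see [8]. For SDP and the first two directions, Monteiro [13] analyzed the method in the neighborhood where the eigenvalues of $XS/\mu$ lie in $[1-\gamma,1+\Gamma]$. His bound is $\mathcal O(n\sqrt{1+\Gamma}\,L)$ iterations, and $\mathcal O(n^{3/2}L)$ for $\Gamma=\infty$.

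Better bounds were later obtained by changing the direction. Monteiro and Zhang [16] proved $\mathcal O(nL)$ for the NT direction, and Sturm and Zhang [19] independently reached the same order. For other commutative scalings, the bound in [16] contains the square root of a condition number. Li and Terlaky [10], extending Ai and Zhang [1], modified both the Newton equation and the neighborhood and obtained $\mathcal O(\sqrt nL)$ with NT scaling. The recent long-step arc-search methods of Yamashita and Yang [22] have the bound $\mathcal O(nL)$. For the whole KSH family, Monteiro and Tsuchiya [14] proved polynomial convergence in narrow neighborhoods. In each of these bounds, a power of $n$ multiplies $L$.

We show that the cost of the long-step method is governed instead by how far a solution $(X^*,S^*)$ is from being strictly complementary. Let $(X^0,S^0)$ be a strictly feasible starting point in the neighborhood, and let $\epsilon\in(0,X^0\bullet S^0)$ be the tolerance on the gap. Put $d\equiv n-\operatorname{rank}X^*-\operatorname{rank}S^*$, and let $\xi_1,\dots,\xi_{n-d}$ list the positive eigenvalues of $(X^0)^{-1}X^*$ and of $(S^0)^{-1}S^*$. Define

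$$L\equiv\log\frac{2X^0\bullet S^0}{\epsilon},\qquad \Lambda\equiv dL+\sum_{i=1}^{n-d}\min\Big\{L,\log^+\frac1{\xi_i}\Big\},\qquad \Lambda_\infty\equiv\sum_{i=1}^{n-d}\log^+\frac1{\xi_i}.\tag{1}$$

Thus $\Lambda\le\min\{nL,\,dL+\Lambda_\infty\}$. For monotone SDLCP, every KSH direction, and every $\Gamma\in[\gamma,\infty]$, Theorem 5.1 gives the iteration bound

$$\mathcal O\Big(\frac{L}{1-\sigma}+(1-\sigma)\Lambda+\Psi_0\Big).\tag{2}$$

The term $\Psi_0$ is $\mathcal O(n)$ and vanishes for a central starting point. The theorem assumes that step-sizes are capped at a constant $\bar\alpha$ satisfying an explicit inequality. The value $\bar\alpha=\sigma(1-\gamma)/2$ is always admissible. The value $\bar\alpha=1$, which gives the method of [13], is admissible for $\sigma\ge0.95$ and $\gamma\le0.05$. For SDP with $\bar\alpha=1$ and arbitrary fixed $\sigma$ and $\gamma$, we prove the weaker bound $\mathcal O(nL)$.

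For fixed admissible parameters, (2) is never of larger order than the NT bound $\mathcal O(nL)$. Under strict complementarity it becomes $\mathcal O(L+\Lambda_\infty+\Psi_0)$, so the coefficient of $\log(1/\epsilon)$ depends on neither the dimension nor the data. For $\bar\alpha=1$ and $\gamma=0.05$, the constant in (2) is uniform over $\sigma\in[0.95,1)$. The choice $1-\sigma=1/(20\sqrt n)$ therefore gives $\mathcal O(\sqrt nL+\Psi_0)$ in the wide neighborhood, without modifying the Newton equation.

Instance-dependent bounds are known for methods that stay close to the central path. They include the curvature estimates for LP in [15, 23] and Nesterov's bounds [17] in terms of the barrier parameters of the feasible sets. There are also locally superlinear methods for SDP, under strict complementarity [11] or a regularity condition [12]; a method with fixed $\sigma>0$ cannot be superlinear. These results do not cover the long-step iterates, whose distance from the path, in the local norm, is not bounded by the neighborhood independently of $n$.

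Our proof charges short steps to a potential function built from two terms. The first is the centering part of the Tanabe–Todd–Ye potential [20]. The second extends to SDP, by Schur complements, the function $\sum_{i\in B}\log x_i+\sum_{i\in N}\log s_i$ that defines the analytic center of an LP solution set (see, e.g., [2]). Related accounting ideas occur in Nesterov and Nemirovski [18], who bound the length of the central path using the increment of the barrier, and in Vladu [21], who charges short steps to a potential for M-matrix problems. The main technical work here is to control both terms throughout the wide neighborhood with constants independent of $n$ and $\Gamma$.

Section 2 introduces the problem and the search directions, and section 3 proves two matrix inequalities. Section 4 describes the algorithm and analyzes one iteration. The main theorem is proved in section 5, and section 6 gives the examples.

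### 1.1. Notation and terminology

The symmetric and skew-symmetric $n\times n$ matrices form the spaces $\mathcal S$ and $\mathcal S_\perp$. We write $P\bullet Q\equiv\operatorname{Tr}P^TQ$ and $\operatorname{sym}P\equiv(P+P^T)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the semidefinite order is $\succeq$, and $\oplus$ is the block-diagonal sum. Also, $\log^+t\equiv\max\{0,\log t\}$. Standard matrix facts can be found in [4]. We often use $\log\det(MN)\le M\bullet N-n$ for $M,N\succ0$.

## 2. The search directions and some technical results

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$ such that

$$(X-X')\bullet(S-S')\ge0\quad\text{for all }(X,S),(X',S')\in\mathcal F.\tag{3}$$

The monotone SDLCP asks for a *solution*, that is, a pair $(X,S)\in\mathcal F$ with $X,S\succeq0$ and $X\bullet S=0$. The SDP $\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$ and its dual correspond to

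$$\mathcal F=\{(X,S): A_i\bullet X=b_i\text{ for all }i,\ \ C-S\in\operatorname{span}\{A_1,\dots,A_m\}\}.$$

In that case (3) is an equality and $X\bullet S$ is the duality gap. We assume that $\mathcal F^0\equiv\{(X,S)\in\mathcal F:X,S\succ0\}$ is nonempty. A solution then exists [9].

For $(X,S)\in\mathcal F^0$, let $\mu\equiv X\bullet S/n$, and let $w_1,\dots,w_n$ be the eigenvalues of $XS/\mu$, whose sum is $n$. We use two familiar measures of centrality [5, 20]:

$$\Psi\equiv-\sum_i\log w_i,\qquad \chi\equiv\sum_i\Big(\frac1{w_i}-1\Big)=\sum_i\frac{(w_i-1)^2}{w_i}.\tag{4}$$

They satisfy $0\le\Psi\le\chi$, and every $w_i$ is at most $2+\chi$.

Fix $\sigma\in(0,1)$ and put $\theta\equiv1-\sigma$. We call $(\Delta X,\Delta S)$ a *KSH direction* at $(X,S)$ if $(X+\Delta X,S+\Delta S)\in\mathcal F$ and, for some $W_1,W_2\in\mathcal S_\perp$,

$$X(\Delta S+W_2)+(\Delta X+W_1)S=\sigma\mu I-XS,\qquad W_1\bullet W_2\ge0.\tag{5}$$

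Let $\mathcal W\subset\mathcal S_\perp\times\mathcal S_\perp$ be any subspace of dimension $n(n-1)/2$ on which $W_1\bullet W_2\ge0$. By Theorem 4.2 of [9], these conditions have exactly one solution with $(W_1,W_2)\in\mathcal W$. Examples are

$$\mathcal W_t\equiv\{((1-t)W,tW):W\in\mathcal S_\perp\},\qquad t\in[0,1].$$

The directions studied in [13] are those with $t=0$ and $t=1$.

Write $(X(\alpha),S(\alpha))\equiv(X,S)+\alpha(\Delta X,\Delta S)$, and let $\mu(\alpha)$, $\Psi(\alpha)$, and so on refer to this pair. Given square matrices $F,H$ with $X=FF^T$ and $S=HH^T$, define

$$R\equiv\mu^{-1/2}F^TH,\qquad U\equiv F^{-1}(\Delta X+W_1)F^{-T},\qquad V\equiv H^{-1}(\Delta S+W_2)H^{-T},$$

$$P\equiv UR,\qquad Q\equiv RV,\qquad \nu\equiv\max\{\|P\|,\|Q\|\},\qquad \eta\equiv\Delta X\bullet\Delta S/\mu.$$

For SDP, $\eta=0$. The next lemma restates the scaling relations behind Lemmas 5.6 and 5.7 of [13] for arbitrary factors $F$ and $H$.

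**Lemma 2.1.** *Let $A\equiv I+\alpha\operatorname{sym}U$ and $B\equiv I+\alpha\operatorname{sym}V$. Then:*

(a) *$RR^T$ has eigenvalues $w_i$, $\ \|R^{-T}-R\|_F^2=\chi$, and $P+Q=\sigma R^{-T}-R$;*

(b) *$0\le\eta\le P\bullet Q$ and $\mu(\alpha)=(1-\alpha\theta+\alpha^2\eta/n)\mu$;*

(c) *$X(\alpha)=FAF^T$, $S(\alpha)=HBH^T$, and $X(\alpha)S(\alpha)/\mu$ is similar to $ARBR^T$;*

(d) *$\nu$ does not depend on the choice of $F$ and $H$, and $\nu^2\le\theta^2n+\sigma^2\chi$.*

*Proof.* Part (c) follows from the definitions. Its case $\alpha=0$, together with (4), gives the first two claims in (a). For the third, multiply (5) by $\mu^{-1/2}F^{-1}$ on the left and by $H^{-T}$ on the right.

Next, $\mu P\bullet Q=(\Delta X+W_1)\bullet(\Delta S+W_2)=\mu\eta+W_1\bullet W_2$, and $\eta\ge0$ by (3). The trace of (5) gives $X\bullet\Delta S+\Delta X\bullet S=-\theta n\mu$. This proves (b).

Other factors have the form $FO_1$, $HO_2$ with $O_1,O_2$ orthogonal, and they replace $P,Q$ by $O_1^TPO_2$, $O_1^TQO_2$. Finally, $P\bullet Q\ge0$ yields $\nu^2\le\|P+Q\|_F^2=\sigma^2(n+\chi)-2\sigma n+n$. □

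## 3. Two inequalities for matrices

From now on, $\gamma\in(0,1)$, $\beta\equiv1-\gamma$, and $\Gamma\in[\gamma,\infty]$. The first result removes the factor $\sqrt{1+\Gamma}$ from the step-size estimate of [13]. It involves only operator norms, which will matter in section 5.

**Lemma 3.1.** *Let $R,U,V$ be $n\times n$ matrices such that the eigenvalues of $RR^T$ lie in $[\beta,1+\Gamma]$,*

$$UR+RV=\sigma R^{-T}-R,\qquad\text{and}\qquad\|UR\|,\|RV\|\le\nu.$$

*Suppose that $0\le\alpha\le\sigma\gamma\beta/4$ and $\alpha\nu^2\le\sigma\gamma\sqrt\beta/4$. Then $A\equiv I+\alpha\operatorname{sym}U$ and $B\equiv I+\alpha\operatorname{sym}V$ are positive definite, and every eigenvalue of $ARBR^T$ lies in*

$$\big[\,\beta(1-\alpha\theta+\alpha^2\nu^2),\ (1+\Gamma)(1-\alpha\theta)\,\big].$$

*Proof.* By the singular value decomposition, we may assume that $R$ is diagonal and positive. Put $P=UR$, $Q=RV$, and $K=\sqrt\beta R^{-1}$. The diagonal entries $k_i$ of $K$ lie in $(0,1]$. Let $s=1-\alpha\theta/2+\alpha\sigma\gamma/4$. For vectors $x,y$, define

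$$q\equiv x^TAx+y^TBy-2s\,x^TKy,\qquad q_0\equiv\|x\|^2+\|y\|^2-2x^TKy.$$

Then $q_0\ge\max\{\|x-Ky\|^2,\|y-Kx\|^2\}$ and

$$q=q_0+2(1-s)x^TKy+\alpha\beta^{-1/2}\big(x^TPKx+y^TKQy\big).$$

The expression in the last parentheses equals

$$y^TK(P+Q)Kx+(x-Ky)^TPKx+y^TKQ(y-Kx).$$

In its first term, $\beta^{-1/2}K(P+Q)K=\sigma K^3/\beta-K$. The other two terms contribute to $q$ an amount of absolute value at most

$$\frac{\alpha\nu}{\sqrt\beta}\sqrt{q_0}\,(\|x\|+\|y\|)\le\frac{q_0}2+\frac{\alpha^2\nu^2}{\beta}(\|x\|^2+\|y\|^2).$$

Consequently,

$$q\ge\Big(\frac12-\frac{\alpha^2\nu^2}\beta\Big)(\|x\|^2+\|y\|^2)-\sum_ih(k_i)x_iy_i,\qquad h(k)\equiv\Big(1+\alpha\sigma+\frac{\alpha\sigma\gamma}2\Big)k-\frac{\alpha\sigma}\beta k^3.$$

Since $\alpha\le\beta/3$, the function $h$ increases on $[0,1]$. Hence $0\le h(k_i)\le h(1)\le1-\alpha\sigma\gamma/(2\beta)$, and

$$q\ge\frac\alpha\beta\Big(\frac{\sigma\gamma}4-\alpha\nu^2\Big)(\|x\|^2+\|y\|^2)\ge0.$$

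Thus $\begin{pmatrix}A&-sK\\-sK&B\end{pmatrix}\succeq0$. A null vector of $A$ or $B$ would be a null vector of $K$, so $A,B\succ0$. A Schur complement now gives $A\succeq s^2\beta(RBR)^{-1}$. The lower bound follows because $s^2\ge2s-1\ge1-\alpha\theta+\alpha^2\nu^2$.

For the upper bound, assume $\Gamma<\infty$ and put $M_1=I+\alpha U/2$, $M_2=I+\alpha V/2$. Since $A\preceq M_1^TM_1$ and $B\preceq M_2M_2^T$,

$$\|A^{1/2}RB^{1/2}\|\le\|M_1RM_2\|=\Big\|\Big(1-\frac\alpha2\Big)R+\frac{\alpha\sigma}2R^{-1}+\frac{\alpha^2}4PR^{-1}Q\Big\|.$$

The function $t\mapsto(1-\alpha/2)t+\alpha\sigma/(2t)$ increases for $t\ge\sqrt\beta$, and $\Gamma/(1+\Gamma)\ge\gamma/2$. The last norm is therefore at most

$$\sqrt{1+\Gamma}\Big(1-\frac{\alpha\theta}2-\frac{\alpha\sigma\gamma}4\Big)+\frac{\alpha\sigma\gamma}{16}\le\sqrt{1+\Gamma}\Big(1-\frac{\alpha\theta}2-\frac{\alpha^2\theta^2}2\Big)\le\sqrt{(1+\Gamma)(1-\alpha\theta)}.$$

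The eigenvalues of $ARBR^T$ are the squared singular values of $A^{1/2}RB^{1/2}$, so the proof is complete. □

The second result bounds the Taylor remainder of the primal–dual barrier over a step that need not be small in any norm. It rests on a scalar inequality.

**Lemma 3.2.** *If $a>0$ and $t\le a-1$, then $t-\log\min\{a,2\}\le(2+a^{-1})t^2/5$.*

*Proof.* For $a\ge2$, use $t-2t^2/5\le5/8<\log2$.

Let $a\le2$. The function $t-(2+a^{-1})t^2/5$ increases for $t\le5a/(4a+2)$. This range contains $a-1$, because $(4a+1)(a-2)\le0$. We may thus take $t=a-1$, and must show that

$$g(t)\equiv\frac{2t^2}5+\frac{t^2}{5(1+t)}-t+\log(1+t)\ge0\qquad(t>-1).$$

This holds since $g(0)=0$ and $g'(t)=t(2t+1)^2/[5(1+t)^2]$. □

**Lemma 3.3.** *Let $R,U,V$ be $n\times n$ matrices with $A\equiv I+\operatorname{sym}U\succ0$ and $B\equiv I+\operatorname{sym}V\succ0$. If all eigenvalues of $RR^T$ and of $ARBR^T$ are at least $\beta$, then*

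$$\operatorname{Tr}(U+V)-\log\det A-\log\det B\le\frac4{5\beta}\big(\|UR\|_F^2+\|RV\|_F^2\big).$$

*Proof.* For $M\succ0$, let $\ell(M)\equiv\sum_i\log^+(\lambda_i(M)/2)$. This function is monotone in the semidefinite order. Form $\hat B$ from $B$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,2\}$, and put

$$M=\beta(RBR^T)^{-1},\qquad \hat M=\beta(R\hat BR^T)^{-1},\qquad E=\hat M-M\succeq0,\qquad A'=A+E.$$

By hypothesis, $A\succeq M$. Hence $A'\succeq\hat M$, which gives $(A')^{-1}\preceq2RR^T/\beta$. Moreover,

$$\log\frac{\det A'}{\det A}=\log\det(I+E^{1/2}A^{-1}E^{1/2})\le\log\det(I+E^{1/2}M^{-1}E^{1/2})=\log\frac{\det\hat M}{\det M}=\ell(B).$$

Let $z_j$ be orthonormal eigenvectors of $A'$, with eigenvalues $a_j$. Since $A'\succeq A$,

$$\sum_j\log\min\{a_j,2\}=\log\det A'-\ell(A')\le\log\det A+\ell(B)-\ell(A).$$

The numbers $t_j=z_j^TUz_j$ satisfy $t_j\le a_j-1$ and $t_j^2\le\|Uz_j\|^2$. Summing Lemma 3.2 over $j$ and using $I\preceq RR^T/\beta$, we get

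$$\operatorname{Tr}U-\log\det A+\ell(A)-\ell(B)\le\frac15\operatorname{Tr}\big[U(2I+(A')^{-1})U^T\big]\le\frac4{5\beta}\|UR\|_F^2.$$

The triple $(R^T,V^T,U^T)$ also satisfies the hypotheses. For it, the last inequality reads

$$\operatorname{Tr}V-\log\det B+\ell(B)-\ell(A)\le\frac4{5\beta}\|RV\|_F^2.$$

When the two inequalities are added, the terms in $\ell$ cancel. □

## 4. Long-step path-following algorithm

The iterates lie in the neighborhood

$$\mathcal N(\gamma,\Gamma)\equiv\{(X,S)\in\mathcal F^0:\ 1-\gamma\le w_i\le1+\Gamma\text{ for all }i\}.$$

On this set, $\chi\le n\gamma/\beta$ and $\Psi\le n\log(1/\beta)$.

**Long-Step Method.** *Fix $\bar\alpha\in(0,1]$ and $(X^0,S^0)\in\mathcal N(\gamma,\Gamma)$. For $k=0,1,\dots$:*

1. *Compute any KSH direction at $(X^k,S^k)$ with centrality parameter $\sigma$.*
2. *Let $\alpha_k$ be the largest $\alpha\in[0,\bar\alpha]$ such that $(X^k(\alpha'),S^k(\alpha'))\in\mathcal N(\gamma,\Gamma)$ for all $\alpha'\in[0,\alpha]$.*
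3. *Set $(X^{k+1},S^{k+1})=(X^k(\alpha_k),S^k(\alpha_k))$.*

For SDP, $\bar\alpha=1$, and the subspace $\mathcal W_1$, this is the method of [13]. Here the member of the family may change at every iteration. The maximum in step 2 is attained, since $\det X^k(\alpha)\det S^k(\alpha)\ge(\beta\sigma\mu_k)^n$ as long as the pair is in the neighborhood.

We call step $k$ *truncated* if $\alpha_k<\bar\alpha$. After a truncated step, some $w_i$ equals $1-\gamma$ or $1+\Gamma$.

**Theorem 4.1.** *For every $(X,S)\in\mathcal N(\gamma,\Gamma)$ and every KSH direction, $(X(\alpha),S(\alpha))\in\mathcal N(\gamma,\Gamma)$ whenever*

$$0\le\alpha\le\frac{\sigma\gamma}4\min\Big\{\beta,\frac{\sqrt\beta}{\nu^2}\Big\}.$$

*Proof.* We have $0\le\eta\le P\bullet Q\le n\nu^2$. By Lemma 2.1(b), $\mu(\alpha)/\mu$ lies between $1-\alpha\theta$ and $1-\alpha\theta+\alpha^2\nu^2$. Now apply Lemmas 2.1(c) and 3.1. □

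**Corollary 4.2.** *For SDP and any fixed $\sigma,\gamma\in(0,1)$ and $\bar\alpha\in(0,1]$, the method reaches $X^k\bullet S^k\le\epsilon$ in $\mathcal O(nL)$ iterations, uniformly in $\Gamma$ and in the choice of directions.*

*Proof.* Theorem 4.1 and Lemma 2.1(d) give

$$\alpha_k\ge\min\Big\{\bar\alpha,\ \frac{\sigma\gamma\beta}4,\ \frac{\sigma\gamma\sqrt\beta}{4n(\theta^2+\sigma^2\gamma/\beta)}\Big\},$$

and $\mu_{k+1}=(1-\alpha_k\theta)\mu_k$ because $\eta=0$. □

## 5. Amortized analysis of the long-step algorithm

Corollary 4.2 charges every iteration for the shortest possible step. We now bound how often short steps can occur. Assume that

$$\kappa\equiv\sigma-\frac{4\bar\alpha(1+\theta)}{5\beta(1-\bar\alpha\theta)}>0.\tag{6}$$

This condition involves neither $n$ nor $\Gamma$. Two admissible choices are:

- $\bar\alpha=1$, $\sigma\ge0.95$, and $\gamma\le0.05$, for which $\kappa\ge1/60$;
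- arbitrary $\sigma,\gamma$ and $\bar\alpha=\sigma\beta/2$, for which $\bar\alpha\theta\le1/8$ and hence $\kappa\ge3\sigma/35$.

Put $c_0\equiv\min\{\bar\alpha,\sigma\gamma\beta/16\}$ and $\Psi_0\equiv\Psi(X^0,S^0)$.

**Theorem 5.1.** *Apply the long-step method to a monotone SDLCP, with arbitrary KSH directions and with parameters satisfying (6). Define $L$ and $\Lambda$ by (1), using any solution $(X^*,S^*)$. Then:*

(a) *before the gap first becomes at most $\epsilon$, the number of truncated steps is at most*

$$2+\frac{9\Psi_0+24\theta\Lambda}{\kappa c_0\gamma^2};$$

(b) *the gap becomes at most $\epsilon$ within $\mathcal O(L/\theta+\theta\Lambda+\Psi_0)$ iterations, where the constant depends only on $\gamma$, $\bar\alpha$, and a positive lower bound for $\kappa$.*

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $X^*+S^*\succ0$. Then the entire infinite run contains at most $2+(9\Psi_0+24\theta\Lambda_\infty)/(\kappa c_0\gamma^2)$ truncated steps, and $\mu_{k+1}/\mu_k\to1-\bar\alpha\theta$. The iterates converge to the analytic center of the solution set, that is, to the unique solution maximizing $\det(X+S)$.*

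Both proofs appear at the end of the section. We begin by constructing the second term of the potential.

Since $X^*S^*=0$, an orthogonal change of basis gives

$$X^*=X^*_{11}\oplus0,\qquad S^*=0\oplus S^*_{22},$$

where the first block has order $\operatorname{rank}X^*$. The block $S^*_{22}$ may be singular, and an empty block is simply omitted. Partition all matrices in this way, and let $\Pi_1=I\oplus0$ and $\Pi_2=0\oplus I$. For $(X,S)\in\mathcal F^0$, define

$$Y\equiv(X_{11}-X_{12}X_{22}^{-1}X_{21})\oplus(S_{22}-S_{21}S_{11}^{-1}S_{12}),\qquad Z\equiv\mu^{-1}(S_{11}\oplus X_{22}),\qquad\Phi\equiv\log\det Y.$$

Because $\det Y\det Z=\det(XS/\mu)$,

$$\log\det Z=-\Phi-\Psi.\tag{7}$$

These quantities are used only in the analysis. Throughout this section, we choose $F$ block upper triangular and $H$ block lower triangular. Then $R$ is block lower triangular, and

$$Y=F_{11}F_{11}^T\oplus H_{22}H_{22}^T,\qquad\mu Z=H_{11}H_{11}^T\oplus F_{22}F_{22}^T.\tag{8}$$

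The first lemma limits the total decrease of $\Phi$.

**Lemma 5.3.** *If $(X,S)\in\mathcal F^0$ and $X\bullet S\ge\epsilon$, then $\Phi_0-\Phi\le2\Lambda+2\Psi+\Psi_0$.*

*Proof.* Let $\delta=\Phi_0-\Phi$. We may assume $\delta\ge0$. Keep only the diagonal blocks in $X\bullet S^0=\|F^TH^0\|_F^2$ and in $X^0\bullet S=\|(F^0)^TH\|_F^2$. By (8) and (3),

$$\mu_0\,Y\bullet Z^0+\mu\,Y^0\bullet Z\le X\bullet S^0+X^0\bullet S\le n(\mu+\mu_0).$$

Together with (7), this gives

$$\mu(Y^0\bullet Z-n)\le\mu_0(n-Y\bullet Z^0)\le-\mu_0\log\det(YZ^0)=\mu_0(\delta+\Psi_0).\tag{9}$$

Put $Y^*=X^*+S^*$. Another application of (3) gives

$$Y^*\bullet Z=(X^*\bullet S+X\bullet S^*)/\mu\le n.\tag{10}$$

Let $\zeta=e^{-L}$ and $\bar Y=(1-\zeta)Y^*+\zeta Y^0$. Since $\zeta\le\mu/(2\mu_0)$, relations (7), (9), and (10) imply

$$\log\det\bar Y-\Phi-\Psi\le\bar Y\bullet Z-n\le(\delta+\Psi_0)/2.$$

The block inversion formula gives $(Y^0)^{-1}=[(X^0)^{-1}]_{11}\oplus[(S^0)^{-1}]_{22}$. Hence the eigenvalues of $(Y^0)^{-1}Y^*$ are $\xi_1,\dots,\xi_{n-d}$ and $d$ zeros. For every $\xi\ge0$,

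$$(1-\zeta)\xi+\zeta\ge\max\{\zeta,\min\{\xi,1\}\}.$$

It follows that $\log\det\bar Y\ge\Phi_0-\Lambda$. Thus $\delta-\Lambda-\Psi\le(\delta+\Psi_0)/2$, which is the claim. □

Next we compare a KSH direction with the one that merely shrinks the second primal block and the first dual block. Define

$$\hat U\equiv U+\theta\Pi_2,\qquad\hat V\equiv V+\theta\Pi_1,\qquad\hat P\equiv\hat UR,\qquad\hat Q\equiv R\hat V,$$

$$\tau\equiv\operatorname{Tr}U_{11}+\operatorname{Tr}V_{22},\qquad\Omega\equiv\chi-2\theta\tau.$$

**Lemma 5.4.** *For every $(X,S)\in\mathcal F^0$ and every KSH direction:*

(a) *if $X(\alpha),S(\alpha)\succ0$, then $2\theta(\Phi(\alpha)-\Phi)\le\alpha(\chi-\Omega)$;*

(b) *$(\|\hat P\|_F^2+\|\hat Q\|_F^2)/(1+\theta)+2\eta\le\Omega$, and in particular $\Omega\ge0$;*

(c) *$\nu^2\le4(1+\chi+\Omega)$.*

*Proof.* Let $A,B$ be as in Lemma 2.1. By triangularity, $X(\alpha)_{22}=F_{22}A_{22}F_{22}^T$ and $S(\alpha)_{11}=H_{11}B_{11}H_{11}^T$. Fischer's inequality gives

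$$\Phi(\alpha)-\Phi=\log\frac{\det A}{\det A_{22}}+\log\frac{\det B}{\det B_{11}}\le\log\det A_{11}+\log\det B_{22}\le\alpha\tau.$$

This is (a).

For (b), put $G=R^{-T}-R$, so that $\|G\|_F^2=\chi$. Since $R$ is block lower triangular, $G_{12}=(R^{-T})_{12}$ and $G_{21}=-R_{21}$. Hence

$$\hat P+\hat Q=\sigma G-\theta\Pi_2G\Pi_1,\qquad \Pi_1R^{-T}-R\Pi_1=G-\Pi_2G\Pi_2,\qquad R^{-T}\Pi_2-\Pi_2R=G-\Pi_1G\Pi_1.$$

We also have

$$\tau=\hat P\bullet(\Pi_1R^{-T})+\hat Q\bullet(R^{-T}\Pi_2),\qquad P\bullet Q=(\hat P-\theta\Pi_2R)\bullet(\hat Q-\theta R\Pi_1).$$

Combining these identities yields

$$\theta\tau+P\bullet Q=\hat P\bullet\hat Q+\theta\hat P\bullet(G-\Pi_2G\Pi_2)+\theta\hat Q\bullet(G-\Pi_1G\Pi_1)+\theta^2\|G_{21}\|_F^2.\tag{11}$$

Fix one position in the matrices. Let $p,q,g$ be the entries of $\hat P,\hat Q,G$ there, and let $z$ be their contribution to the right-hand side of (11). We claim that

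$$p^2+q^2+2(1+\theta)z\le(1+\theta)g^2.\tag{12}$$

In block $(1,1)$, we have $p+q=\sigma g$ and $z=pq+\theta pg=p(g-p)$. The left-hand side of (12) is then $(1+\theta^2)g^2-2\theta(g-p)^2$, so (12) holds. Block $(2,2)$ is the same with $p$ and $q$ exchanged.

In block $(1,2)$ we have $p+q=\sigma g$, and in block $(2,1)$ we have $p+q=(\sigma-\theta)g$. In both, $z=pq+\theta\sigma g^2$. Since $4pq\le(p+q)^2$, the left-hand side of (12) is at most

$$(1+\theta/2)(p+q)^2+2\theta(1-\theta^2)g^2.$$

This equals $(1+\theta/2-3\theta^3/2)g^2$ in block $(1,2)$ and $(1-3\theta/2+2\theta^2)g^2$ in block $(2,1)$. Both are at most $(1+\theta)g^2$, so the claim is proved.

Summing (12) over all positions and using (11) and $\eta\le P\bullet Q$ gives (b).

Finally, $\nu\le\max\{\|\hat P\|_F,\|\hat Q\|_F\}+\|R\|$ and $\|R\|^2\le2+\chi$. By (b), $\nu^2\le4\Omega+4+2\chi$, which gives (c). □

The next lemma shows that the same quantity $\Omega$ controls the loss of centrality.

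**Lemma 5.5.** *Suppose that $\alpha\in[0,1]$ and that both $(X,S)$ and $(X(\alpha),S(\alpha))$ belong to $\mathcal N(\gamma,\infty)$. Then*

$$\Psi(\alpha)-\Psi\le-\alpha\,a(\alpha)\chi+\alpha\,b(\alpha)\Omega,$$

*where*

$$a(\alpha)\equiv\frac{\sigma-\alpha/2}{1-\alpha\theta},\qquad b(\alpha)\equiv\frac{\alpha}{1-\alpha\theta}\Big(\frac{4(1+\theta)}{5\beta(1-\alpha\theta)}-\frac12\Big).$$

*Proof.* Put $\rho=1-\alpha\theta$, $J_1=\Pi_1+\rho^{-1/2}\Pi_2$, and $J_2=\rho^{-1/2}\Pi_1+\Pi_2$, so that $J_1J_2=\rho^{-1/2}I$. Define

$$\tilde U=\alpha J_1\hat UJ_1,\qquad\tilde V=\alpha J_2\hat VJ_2,\qquad\tilde R=J_1^{-1}RJ_1=J_2RJ_2^{-1}.$$

We check that Lemma 3.3 applies to these matrices. With $A,B$ as in Lemma 2.1,

$$\tilde A\equiv I+\operatorname{sym}\tilde U=J_1AJ_1\succ0,\qquad\tilde B\equiv I+\operatorname{sym}\tilde V=J_2BJ_2\succ0.$$

The matrix $\tilde A\tilde R\tilde B\tilde R^T=\rho^{-1}J_1ARBR^TJ_1^{-1}$ has eigenvalues at least $\beta\mu(\alpha)/(\rho\mu)\ge\beta$. Also, $\tilde R^{-1}$ is obtained from $R^{-1}$ by multiplying the $(2,1)$ block by $\sqrt\rho$. It is therefore a convex combination of $R^{-1}$ and $(\Pi_1-\Pi_2)R^{-1}(\Pi_1-\Pi_2)$, and so $\|\tilde R^{-1}\|^2\le\|R^{-1}\|^2\le1/\beta$.

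We now evaluate the terms in Lemma 3.3. First, $\tilde U\tilde R=\alpha J_1\hat PJ_1$ and $\tilde R\tilde V=\alpha J_2\hat QJ_2$. Hence

$$\|\tilde U\tilde R\|_F^2+\|\tilde R\tilde V\|_F^2\le\frac{\alpha^2}{\rho^2}\big(\|\hat P\|_F^2+\|\hat Q\|_F^2\big).$$

Second, $\operatorname{Tr}(\hat U+\hat V)=\operatorname{Tr}[(P+Q)R^{-1}]+\theta n=\sigma\chi$, and $J_i^2=\rho^{-1}(I-\alpha\theta\Pi_i)$ for $i=1,2$. Hence

$$\operatorname{Tr}(\tilde U+\tilde V)=\frac\alpha\rho(\sigma\chi-\alpha\theta\tau)=\frac\alpha\rho\Big(\sigma\chi-\frac\alpha2(\chi-\Omega)\Big).$$

Third, $\det\tilde A\det\tilde B=\rho^{-n}\det A\det B$. By Lemma 2.1(b),

$$\Psi(\alpha)-\Psi=n\log\frac{\mu(\alpha)}{\rho\mu}-\log\det\tilde A-\log\det\tilde B\le\frac{\alpha^2\eta}\rho-\log\det\tilde A-\log\det\tilde B.$$

Lemma 3.3 therefore gives

$$\Psi(\alpha)-\Psi\le-\frac\alpha\rho\Big(\sigma\chi-\frac\alpha2(\chi-\Omega)\Big)+\frac{4\alpha^2}{5\beta\rho^2}\big(\|\hat P\|_F^2+\|\hat Q\|_F^2\big)+\frac{\alpha^2\eta}\rho.$$

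By Lemma 5.4(b), the last two terms add up to at most $4\alpha^2(1+\theta)\Omega/(5\beta\rho^2)$. Collecting terms completes the proof. □

*Proof of Theorem 5.1.* The function $a$ decreases on $[0,1]$, since its derivative has the sign of $\sigma\theta-1/2$. The function $b$ is nonnegative and increasing. Moreover,

$$a(\bar\alpha)-b(\bar\alpha)=\frac{\kappa}{1-\bar\alpha\theta}\ge\kappa.$$

Let $c_1=(a(\bar\alpha)+b(\bar\alpha))/2$, so that $0<c_1\le\sigma$, and define the potential

$$f\equiv\Psi+2\theta c_1\Phi.$$

Lemmas 5.4(a) and 5.5 show that

$$f_{k+1}-f_k\le-\alpha_k\big(a(\bar\alpha)-c_1\big)\chi_k-\alpha_k\big(c_1-b(\bar\alpha)\big)\Omega_k\le-\frac\kappa2\alpha_k(\chi_k+\Omega_k).$$

Suppose that the iterates $0,\dots,N$ all have gap greater than $\epsilon$. By Lemma 5.3 and $4\theta c_1\le4\theta\sigma\le1$,

$$f_0-f_N\le\Psi_0-\Psi_N+2\theta c_1(2\Lambda+2\Psi_N+\Psi_0)\le\tfrac32\Psi_0+4\theta\Lambda.$$

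Consequently,

$$\sum_{k=0}^{N-1}\alpha_k(\chi_k+\Omega_k)\le\frac{3\Psi_0+8\theta\Lambda}\kappa.\tag{13}$$

On the other hand, Theorem 4.1 and Lemma 5.4(c) give

$$\alpha_k\ge\frac{c_0}{1+\chi_k+\Omega_k}.\tag{14}$$

If step $k-1$ is truncated, then (4) and $\Gamma\ge\gamma$ imply $\chi_k\ge\gamma^2/2$. By (14), we then have $\alpha_k(\chi_k+\Omega_k)\ge c_0\gamma^2/3$. In view of (13), at most $(9\Psi_0+24\theta\Lambda)/(\kappa c_0\gamma^2)$ of the steps $0,\dots,N-2$ are truncated. Allowing for steps $N-1$ and $N$ proves (a).

To count the other steps, note that Lemmas 2.1(b) and 5.4(b) give

$$\log(\mu_{k+1}/\mu_k)\le-\alpha_k\theta+\alpha_k\Omega_k/(2n).$$

Sum over $k<N$, and use (13), $\Psi_0\le n\log(1/\beta)$, and $\Lambda\le nL$. This yields

$$\theta\sum_{k=0}^{N-1}\alpha_k\le L+\frac{3\log(1/\beta)+8L}{2\kappa}.$$

Since $L\ge\log2$ and every untruncated step has size $\bar\alpha$, there are $\mathcal O(L/\theta)$ untruncated steps. Together with (a) and $\sigma\ge\kappa$, this proves (b). □

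*Proof of Corollary 5.2.* Here $d=0$, so $\Lambda\le\Lambda_\infty$ for every $\epsilon$. All iterates have positive gap. Letting $\epsilon\downarrow0$ thus gives the bound on truncated steps and shows that the series in (13) converges. By (14), $\chi_k+\Omega_k\to0$. Hence $\Psi_k\to0$, $\eta_k\to0$, and $\mu_{k+1}/\mu_k\to1-\bar\alpha\theta$.

The iterates are bounded, because $X^k\bullet S^0+X^0\bullet S^k\le n(\mu_k+\mu_0)$, and their limit points are solutions. By (3), every solution $(\bar X,\bar S)$ satisfies $\bar X\bullet S^*=X^*\bullet\bar S=0$. It therefore has the form $(\bar X_{11}\oplus0,\ 0\oplus\bar S_{22})$. It follows that the solution set is convex, and strict concavity of $\log\det$ shows that at most one solution maximizes $\det(\bar X+\bar S)$.

Inequality (10) holds with any solution in place of $(X^*,S^*)$. With (7), it gives

$$\log\det(\bar X+\bar S)\le\Phi_k+\Psi_k\le\log\det X^k_{11}+\log\det S^k_{22}+\Psi_k.$$

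Since $\Psi_k\to0$, every limit point of the iterates is a maximizer. The whole sequence therefore converges to it. □

## 6. Two examples

For $d\ge0$ and $n=d+2$, consider the SDP

$$\min\Big\{z:\ X=\begin{pmatrix}1&x\\x&z\end{pmatrix}\oplus xI_d\succeq0\Big\}.\tag{15}$$

The linear constraints on the dual slack are $S_{22}=1$ and $2S_{12}+\sum_{i\ge3}S_{ii}=0$, where subscripts now denote entries. The only solution is $X^*=e_1e_1^T$, $S^*=e_2e_2^T$.

The first result shows that, for $\sigma$ bounded away from zero, the bound in Theorem 5.1(b) has the correct order in $d$, $\theta$, and $L$ simultaneously.

**Proposition 6.1.** *Apply the long-step method to (15) with $d\ge1$, any $\bar\alpha$ and $\Gamma$, and directions given by the subspaces $\mathcal W_t$. Start at the central point with $\mu_0=1$, and let $\epsilon\le n/2$. Then $\Psi_0=0$ and $\Lambda=dL$. Reaching gap $\epsilon$ takes at least $c\sigma^2\beta^2(L/\theta+\theta\Lambda)$ iterations, where $c>0$ is an absolute constant.*

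*Proof.* The problem and the starting point are invariant under conjugation by $I_2\oplus O$ for every orthogonal $O$. By uniqueness, so are the solutions of (5). Hence every dual iterate has the form

$$S=\begin{pmatrix}s&-v\\-v&1\end{pmatrix}\oplus\frac{2v}dI_d,$$

and (5) splits into two diagonal blocks. Initially $x=v=\sqrt{d/2}$ and $z=s=1+d/2$. Thus $\xi_1=\xi_2=1+d/2$ and $\Lambda=dL$.

Put $p=z-x^2$ and $q=s-v^2$. Let $w_1,w_2$ be the eigenvalues of the leading block of $XS/\mu$, and set

$$T=w_1+w_2=\frac{p+q+(x-v)^2}\mu,\qquad g=\sqrt{w_1w_2}=\frac{\sqrt{pq}}\mu.$$

The remaining eigenvalues equal $w_3=2xv/(d\mu)=1+(2-T)/d$.

Consider a step of size $\alpha$, and mark new values with a plus sign. Let $\rho=1-\alpha\theta$ and $e=\alpha^2(\Delta x^2/p+\Delta v^2/q)$. Multiply the leading block of (5) by the inverses of the leading blocks of $X$ and $S$, on the left and right respectively, and take the trace. With the arithmetic–geometric mean inequality, this gives

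$$\frac{2\rho g^+}g\le\frac{p^+}p+\frac{q^+}q=2(1-\alpha)+\frac{\alpha\sigma T}{g^2}-e.\tag{16}$$

The trace of the leading block of (5) itself gives

$$\rho T^+=(1-\alpha)T+2\alpha\sigma-2\alpha^2\Delta x\Delta v/\mu\le(1-\alpha)T+2\alpha\sigma+ge.$$

Thus $M\equiv T+2g$ satisfies $\rho M^+\le(1-\alpha)M+\alpha\sigma(2+T/g)$. Here $\rho=(1-\alpha)+\alpha\sigma$, $T/g\le2\sqrt{M/\beta}$, and $M_0=4$. By induction, $M\le8/\beta$ at every iterate.

Suppose that $N$ steps reach the tolerance, and let $\Sigma=\sum_{k<N}\alpha_k$. Since $-\log(1-\alpha\theta)\le\alpha\theta/\sigma$ and $L\ge2\log2$,

$$N\ge\Sigma\ge\frac{\sigma L}{2\theta}.\tag{17}$$

This already proves the claim when $d<64/(\beta\theta)$.

Assume now that $d\ge64/(\beta\theta)$. Then $w_3\ge1-\theta/2$, and the trailing block of (5) gives

$$\frac{\Delta x}x+\frac{\Delta v}v=\frac\sigma{w_3}-1\le-\frac\theta2.$$

Moreover, $xv\ge d\mu/4$ and $(x-v)^2\le8\mu/\beta\le xv/2$. Hence $x/v\in[1/2,2]$ and $x^2,v^2\ge d\mu/8$. Since $p,q\le8\mu/\beta$, we obtain $e\ge\alpha^2\beta\theta^2d/512$.

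From (16), $T/g^2\le2/\beta$, and $\sigma\le\rho\le1$, we get $\log(g^+/g)\le\alpha/\beta-e/2$. Sum this inequality, using $g_0=1$, $g_N\ge\beta$, and $\Sigma\ge\sigma/2$:

$$\frac{\beta\theta^2d}{1024}\sum_{k<N}\alpha_k^2\le\frac{1+\Sigma}\beta\le\frac{3\Sigma}{\sigma\beta}.$$

The Cauchy–Schwarz inequality and (17) now give

$$N\ge\frac{\Sigma^2}{\sum_{k<N}\alpha_k^2}\ge\frac{\sigma^2\beta^2\theta dL}{6144}.$$

Combining this with (17) completes the proof. □

The second result shows that Theorem 5.1(a) needs some restriction on the parameters. The underlying effect, an off-diagonal entry of order $\sqrt\mu$, is familiar from the local analysis of predictor–corrector methods [7].

**Proposition 6.2.** *Suppose that $\bar\alpha>8\sigma/(1+\sigma)^2$, which for $\bar\alpha=1$ means $\sigma<3-2\sqrt2$. Apply the method with the subspace $\mathcal W_0$ to the strictly complementary problem (15) with $d=0$. For every $\gamma$ and $\Gamma$, some starting point leads to infinitely many truncated steps.*

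*Proof.* Take $X=\begin{pmatrix}1&x\\x&\mu\end{pmatrix}$ and $S=\mu\oplus1$ with $0<x\le\gamma\sqrt\mu$. Then $w_{1,2}=1\pm x/\sqrt\mu$. Substitution in (5) shows that the direction is

$$\Delta x=-\frac{1+\sigma}2x,\qquad\Delta X_{22}=\Delta S_{11}=-\theta\mu.$$

A step of size $\alpha$ therefore preserves the form of $(X,S)$ and multiplies $x^2/\mu$ by

$$\frac{(1-\alpha(1+\sigma)/2)^2}{1-\alpha\theta}.$$

This factor is positive, and it exceeds one at $\alpha=\bar\alpha$. If only finitely many steps were truncated, $x^2/\mu$ would be unbounded. But the neighborhood requires $x^2/\mu\le\gamma^2$. □

## 7. Concluding remarks

For SDP and arbitrary fixed parameters, every KSH direction gives a long-step method with an $\mathcal O(nL)$ bound. Under condition (6), the coefficient of $L$ is $\mathcal O(1+d)$ rather than $\mathcal O(n)$, at the price of an additive term that does not depend on the accuracy. Proposition 6.1 shows that this coefficient is attained.

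For the uncapped method with parameters violating (6), we have proved only Corollary 4.2. Proposition 6.2 shows that the bound on truncated steps can fail there, but it does not decide whether the total iteration bound of Theorem 5.1(b) survives. Infeasible starting points are also outside the present analysis.

## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

[2] M. D. González-Lima, R. A. Tapia, and F. A. Potra, *On effectively computing the analytic center of the solution set by primal-dual interior-point methods*, SIAM J. Optim., 8 (1998), pp. 1–25.

[3] C. Helmberg, F. Rendl, R. J. Vanderbei, and H. Wolkowicz, *An interior-point method for semidefinite programming*, SIAM J. Optim., 6 (1996), pp. 342–361.

[4] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, New York, 1985.

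[5] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, *Primal-dual algorithms for linear programming based on the logarithmic barrier method*, J. Optim. Theory Appl., 83 (1994), pp. 1–26.

[6] M. Kojima, S. Mizuno, and A. Yoshise, *A primal-dual interior point algorithm for linear programming*, in Progress in Mathematical Programming, N. Megiddo, ed., Springer-Verlag, New York, 1989, pp. 29–47.

[7] M. Kojima, M. Shida, and S. Shindoh, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Programming, 80 (1998), pp. 129–160.

[8] M. Kojima, M. Shida, and S. Shindoh, *A note on the Nesterov–Todd and the Kojima–Shindoh–Hara search directions in semidefinite programming*, Optim. Methods Softw., 11 (1999), pp. 47–52.

[9] M. Kojima, S. Shindoh, and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim., 7 (1997), pp. 86–125.

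[10] Y. Li and T. Terlaky, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log(\operatorname{Tr}(X^0S^0)/\epsilon))$ iteration complexity*, SIAM J. Optim., 20 (2010), pp. 2853–2875.

[11] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[12] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[13] R. D. C. Monteiro, *Primal–dual path-following algorithms for semidefinite programming*, SIAM J. Optim., 7 (1997), pp. 663–678.

[14] R. D. C. Monteiro and T. Tsuchiya, *Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima–Shindoh–Hara family of directions*, Math. Program., 84 (1999), pp. 39–53.

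[15] R. D. C. Monteiro and T. Tsuchiya, *A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms*, Math. Program., 115 (2008), pp. 105–149.

[16] R. D. C. Monteiro and Y. Zhang, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Math. Programming, 81 (1998), pp. 281–299.

[17] Yu. Nesterov, *Asymmetric long-step primal-dual interior-point methods with dual centering*, arXiv:2503.10155, 2025.

[18] Yu. Nesterov and A. Nemirovski, *Primal central paths and Riemannian distances for convex sets*, Found. Comput. Math., 8 (2008), pp. 533–560.

[19] J. F. Sturm and S. Zhang, *On the long step path-following method for semidefinite programming*, Report EI 9638-/A, Econometric Institute, Erasmus University Rotterdam, 1996.

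[20] M. J. Todd and Y. Ye, *A centered projective algorithm for linear programming*, Math. Oper. Res., 15 (1990), pp. 508–529.

[21] A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.

[22] M. Yamashita and Y. Yang, *A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding*, arXiv:2609.34275, 2026.

[23] G. Zhao and J. Stoer, *Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals*, Appl. Math. Optim., 27 (1993), pp. 85–103.
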